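\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\Ree}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\cxx}{\leq_{\mathrm{cx}}^{2}}
\newcommand{\tu}{\operatorname{TU}}
\newcommand{\au}{\operatorname{AU}}
\newcommand{\eu}{\operatorname{EU}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Axiomatic Properties of Entropy- and Variance-based Uncertainty Measures in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

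\begin{abstract}
Predictive uncertainty in regression is usually measured by variance or by entropy. B\"ulte et al.\ proposed six axioms for such measures and determined, case by case, which of them each choice satisfies. We obtain their entire assessment from one argument and one example. Variance, entropy, and the two associated measures of epistemic uncertainty are all minimal expected losses. Evaluating one distribution at the minimizer for another proves the four monotonicity statements in a single line, and one substitution proves all invariance statements. A single family of uniform distributions shows that variance fails one axiom and entropy two. The proof uses no theorem on stochastic orders.
\end{abstract}

\section{Introduction}
A regression model that informs decisions should report how uncertain its predictions are. It is customary to split this \emph{total} uncertainty into an \emph{aleatoric} part, due to noise in the outcome, and an \emph{epistemic} part, due to ignorance of the outcome's distribution \citep{hw}. Neither part is observed directly, so candidate measures are often judged by the axioms they obey \citep{wimmer}.

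For regression, \citet{source} formulated six axioms and tested the variance- and entropy-based measures against them. Their main result is the resulting list of verdicts: Propositions 5.1--5.5 of their paper, together with Propositions A.1 and A.2, which show that two additional hypotheses cannot be dropped. Their proof treats each measure and each axiom separately.

\textbf{Contributions.} We prove all seven propositions, in every dimension and under the same hypotheses. The simplification comes from writing epistemic uncertainty as a minimal expected loss, the same form that variance and entropy have. This has three effects.
\begin{itemize}
\item The four convex-order arguments become one chain of two inequalities. We do not have to show that means or predictive mixtures agree, that conditional means are ordered, or that supports are nested. The last of these steps rested on \citet{strassen}.
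\item The eight calculations for translations and scalings become one substitution.
\item The Gaussian, exponential, and Beta counterexamples become one family of uniform distributions. This removes the integrated-quantile criterion \citep[Theorem 3.A.5]{shaked}, a trigonometric integral inequality, and the entropy of the arcsine law.
\end{itemize}
The ingredients are classical and are credited in Section~\ref{sec:related}.

\section{Representing and measuring uncertainty}
We work in the setting of \citet{source}, at a fixed input. Distributions on a target space $\mathcal{Y}\subseteq\Ree^d$ are regarded as distributions on $\Ree^d$. We write $m_P$ for the mean of $P$, and $p,r$ for the Lebesgue densities of $P,R$.

\subsection{Uncertainty Representation}
A model is a measurable family $(P_\theta)_{\theta\in\Theta}$ of distributions with densities, indexed by a subset $\Theta$ of a Euclidean space. It is \emph{identifiable} if $\varphi:\theta\mapsto P_\theta$ is injective. Knowledge about the parameter is expressed by a distribution $Q$ on $\Theta$. For $\vartheta\sim Q$, the law of $P_\vartheta$ is denoted by $Q^\varphi$, and $\Pbar=\bE_Q[P_\vartheta]$ is the predictive mixture.

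\subsection{Uncertainty Quantification}
Both sets of measures have the form
\[
\tu(Q)=U(\Pbar),\qquad \au(Q)=\bE_Q[U(P_\vartheta)],\qquad \eu(Q)=\bE_Q[D(P_\vartheta,\Pbar)].
\]

\emph{Entropy-based measures.} Here $U(P)=H(P)=-\int p\log p$ and $D(P,R)=\KL(P\|R)=\int p\log(p/r)$.

\emph{Variance-based measures.} Here $U(P)=\bV(P)=\bE_P\|Y-m_P\|^2$ and $D(P,R)=\|m_P-m_R\|^2$.

As in the original paper, the measures are assumed to exist. For entropy, this means that the integrals defining $H(P_\theta)$, $H(\Pbar)$, and $\au(Q)$ converge absolutely. For variance, it means that $P_\theta$ and $\Pbar$ have finite second moments.

\section{Formal Properties}
\begin{definition}[Convex orders]
For distributions on $\Ree^d$ with finite means, $P_l\cx P_u$ means that $\int F\,dP_l\le\int F\,dP_u$ for every convex $F:\Ree^d\to\Ree$. Likewise, $Q_l^\varphi\cxx Q_u^\varphi$ means that $\int F\,dQ_l^\varphi\le\int F\,dQ_u^\varphi$ for every real-valued convex functional $F$ of a distribution for which the integrals exist.
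\end{definition}

\begin{definition}[Change of origin and unit]
Let $Ty=ay+b$ with $a>0$ and $b\in\Ree^d$, and let $TP$ be the image of $P$ under $T$. If a measurable map $\tau:\Theta\to\Theta$ satisfies $P_{\tau(\theta)}=TP_\theta$ for all $\theta$, then $Q^T$ denotes the law of $\tau(\vartheta)$ for $\vartheta\sim Q$.
\end{definition}

The axioms of \citet{source} are as follows. The last two concern models that are closed under the maps $T$ in question.

\begin{tcolorbox}[colframe=black,colback=white,boxrule=0.8pt]
\begin{itemize}
\item[A0:] $\tu,\au,\eu\ge0$.
\item[A1:] $\eu$ vanishes exactly at the Dirac measures $\delta_\theta$.
\item[A2:] If $Q_l^\varphi\cxx Q_u^\varphi$, then $\eu(\delta_\theta)\le\eu(Q_l)\le\eu(Q_u)$.
\item[A3:] If $P_{\theta_l}\cx P_{\theta_u}$, then $\au(\delta_{\theta_l})\le\au(\delta_{\theta_u})$.
\item[A4:] For $Ty=y+b$, each $M\in\{\tu,\au,\eu\}$ satisfies $M(Q^T)=M(Q)$.
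\item[A5:] For $Ty=ay$, each such $M$ satisfies $M(Q^T)=g(a)M(Q)+c(a)$, with nondecreasing functions $g>0$ and $c$ that may depend on $M$.
\end{itemize}
\end{tcolorbox}

\section{Comparison of the Measures through Their Losses}
We now bring $U$ and $\eu$ into a common form. For variance, let $\cR$ be the set of all distributions with finite second moment, and put $\ell(y,R)=\|y-m_R\|^2$. For entropy, let $\cR$ be the set of all distributions with a density, and put $\ell(y,R)=-\log r(y)$. Then, for $P,R\in\cR$,
\begin{equation}\label{eq:excess}
D(P,R)=\bE_{Y\sim P}\bigl[\ell(Y,R)-\ell(Y,P)\bigr].
\end{equation}
For variance this follows by expanding the square, and for entropy it is the definition.

In both cases $D$ is nonnegative and convex in $P$. This is clear for $\|m_P-m_R\|^2$. For entropy it can be read from
\begin{equation}\label{eq:kl}
\KL(P\|R)=\int\Bigl(p\log\frac pr-p+r\Bigr)=\int\sup_{s\in\Ree}\bigl[sp+(1-e^s)r\bigr].
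\end{equation}
Indeed, the last bracket is affine in $p$ and vanishes at $s=0$. Its slope there is $p-r$, so $\KL(P\|R)=0$ holds only for $P=R$.

\begin{lemma}[Common form]\label{lem:min}
For both sets of measures,
\[
U(P)=\min_{R\in\cR}\int\ell(y,R)\,P(dy),\qquad
\eu(Q)=\min_{R\in\cR}\int D(P,R)\,Q^\varphi(dP).
\]
The minima are attained at $R=P$ and $R=\Pbar$, respectively.
\end{lemma}

We therefore have four instances of a single functional,
\[
M(\nu)=\min_{R\in\cR}\int L(x,R)\,\nu(dx),
\]
and we write $R_\nu$ for the minimizer named in the lemma. Table~\ref{tab:loss} lists the instances. Its last column gives constants for which
\begin{equation}\label{eq:affine}
L(Tx,TR)=g\,L(x,R)+c.
\end{equation}
In rows 1 and 3, this holds because $TR$ has mean $am_R+b$ and has density $a^{-d}r(y)$ at $Ty$. Rows 2 and 4 then follow from \eqref{eq:excess}, in which $c$ cancels.

\begin{table}[ht]
\centering
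\begin{tabular}{cllllccl}
\toprule
 & $M$ & $\nu$ & $x$ & $L(x,R)$ & $L\ge0$ & convex in $x$ & $(g,c)$\\
\midrule
1 & $\bV$ & $P$ & $y$ & $\|y-m_R\|^2$ & yes & yes & $(a^2,0)$\\
2 & $\eu$, variance & $Q^\varphi$ & $P$ & $\|m_P-m_R\|^2$ & yes & yes & $(a^2,0)$\\
3 & $H$ & $P$ & $y$ & $-\log r(y)$ & no & if $r$ is log-concave & $(1,d\log a)$\\
4 & $\eu$, entropy & $Q^\varphi$ & $P$ & $\KL(P\|R)$ & yes & yes & $(1,0)$\\
\bottomrule
\end{tabular}
\caption{The four losses and their pointwise properties.}
\label{tab:loss}
\end{table}

Each of the last three columns passes from the loss to the minimum.

\begin{lemma}[Inheritance]\label{lem:inherit}
The following hold in every row of Table~\ref{tab:loss}.
\begin{itemize}
\item[(i)] If $L\ge0$, then $M(\nu)\ge0$, with equality exactly when $L(\cdot,R_\nu)=0$ holds $\nu$-almost surely.
\item[(ii)] If $\nu_l$ precedes $\nu_u$ in the convex order and $L(\cdot,R_{\nu_u})$ is convex, then $M(\nu_l)\le M(\nu_u)$.
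\item[(iii)] $M(T\nu)=gM(\nu)+c$, where $T\nu$ is the image of $\nu$ under $x\mapsto Tx$.
\end{itemize}
\end{lemma}

\section{Assessment of Properties}
We state the verdicts in the order of \citet{source}, including their two supplementary propositions in the last statement. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{p1}
For variance, A1 holds if and only if $\theta\mapsto m_{P_\theta}$ is injective. In particular, it can fail in an identifiable model.
\end{proposition}
The loss in row 2 sees only the mean. Thus a Gaussian model with a free variance parameter violates A1.

\begin{proposition}\label{p2}
For variance, A0 and A2--A5 hold, with $g(a)=a^2$ and $c(a)=0$.
\end{proposition}
This is Lemma~\ref{lem:inherit} applied to rows 1 and 2.

\begin{proposition}\label{p3}
For entropy, $\eu\ge0$, but $\au$ and $\tu$ can take any negative value. Hence A0 fails.
\end{proposition}
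A uniform distribution on a set of small volume has very negative entropy.

\begin{proposition}\label{p4}
For entropy, A2, A4, and A5 hold. Here $g(a)=1$, with $c(a)=d\log a$ for $\tu$ and $\au$, and $c(a)=0$ for $\eu$.
\end{proposition}
This is Lemma~\ref{lem:inherit} applied to rows 3 and 4.

\begin{proposition}\label{p5}
For entropy, A1 holds if and only if the model is identifiable. The inequality in A3 holds whenever $P_{\theta_u}$ has a log-concave density, and hence throughout every log-concave model. Without this hypothesis, A3 can fail.
\end{proposition}
Log-concavity is precisely convexity of the loss in row 3. For the failure, we remove the middle of a uniform distribution. This raises it in the convex order and shrinks its support.

\section{Related work}\label{sec:related}
The axioms and verdicts are due to \citet{source}. Measuring uncertainty by a minimal expected loss goes back at least to \citet{degroot}; see \citet{gd} and, for a recent treatment on general spaces, \citet{bect}. The second formula of Lemma~\ref{lem:min} comes from the compensation identity of \citet{topsoe}, and is an instance of the fact that a mean minimizes expected Bregman divergence \citep{banerjee}. Formula \eqref{eq:kl} is the usual Legendre representation of relative entropy \citep[see, e.g.,][]{nwj}.

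Several works already describe variance and entropy jointly through scoring rules. \citet{fishkov} do so for regression, and \citet{alamri} derive both from a decomposition that contains the compensation identity. For classification, \citet{hofman} obtain convex-order monotonicity of epistemic uncertainty by writing it as a Jensen gap. The closest later treatment of the axioms is \citet{kernel}. It establishes A1 and A2 for suitable proper scores, and A3 in a separate proposition for convex translation-invariant kernels. The logarithmic score is not a kernel score and is handled separately there. Lemma~\ref{lem:inherit}(ii) covers A2 and A3 for both variance and entropy at once.

In row 3, the proof of Lemma~\ref{lem:inherit}(ii) is the cross-entropy argument of \citet[Lemma 1]{yu}, who attributes the idea to \citet{karlin}. \citet{source} use it for that case too. Our point is that, after Lemma~\ref{lem:min}, the same line also settles the other three cases. The argument for A1 is the one \citet{source} give for entropy, applied to both measures. Finally, distributions with two separated bumps are a familiar way to make entropy and variance disagree \citep[e.g.,][]{commenges}. We choose them so that the convex order can be checked without computation.

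\section{Discussion}
The assessment reduces to pointwise properties of four losses. The sign of the loss gives A0, its zero set decides A1, its convexity gives A2 and A3, and its behavior under affine maps gives A4 and A5.

\paragraph{Limitations}
The individual arguments of \citet{source} are already short. What we save is the number of distinct arguments and the outside results they require. The verdicts are theirs; the exact criterion in Proposition~\ref{p1} is only a small refinement.

\paragraph{Future work}
The same checks can guide the assessment of other measures defined by a minimal expected loss. Pairwise measures of epistemic uncertainty \citep{kernel} average over the reference distribution $R$ instead of minimizing over it. It would be useful to have an equally short treatment of all six axioms for them.

\appendix

\section{Proofs of Propositions}\label{app:proofs}

\subsection{The common argument}

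\begin{proof}[Proof of Lemma~\ref{lem:min}]
By \eqref{eq:excess}, $\bE_P[\ell(Y,R)]=U(P)+D(P,R)$. Next, draw $\vartheta\sim Q$ and then $Y\sim P_\vartheta$, so that $Y$ has marginal law $\Pbar$. By \eqref{eq:excess} again,
\[
\bE_Q[D(P_\vartheta,R)]
=\bE\bigl[\ell(Y,R)-\ell(Y,\Pbar)\bigr]+\bE\bigl[\ell(Y,\Pbar)-\ell(Y,P_\vartheta)\bigr]
=D(\Pbar,R)+\eu(Q).
\]
The splitting and Fubini's theorem are valid: for variance all terms are integrable, and for entropy their negative parts are, since $\int p\,(\log(p/r))^-\le\int r=1$ for any two densities. Both claims now follow from $D\ge0$ and $D(P,P)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inherit}]
Part (i) is immediate from $M(\nu)=\int L(\cdot,R_\nu)\,d\nu$. For (ii), use the minimizer for $\nu_u$ as a candidate for $\nu_l$:
\begin{equation}\label{eq:chain}
M(\nu_l)\le\int L(\cdot,R_{\nu_u})\,d\nu_l\le\int L(\cdot,R_{\nu_u})\,d\nu_u=M(\nu_u).
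\end{equation}
The middle inequality is the convex order; Section~\ref{app:test} gives the truncation for losses that are not real-valued everywhere. For (iii), note that $R\mapsto TR$ permutes $\cR$. By \eqref{eq:affine} and $g>0$,
\[
M(T\nu)=\min_{R\in\cR}\int L(Tx,TR)\,\nu(dx)=gM(\nu)+c.\qedhere
\]
\end{proof}

\subsection{Variance- and entropy-based measures}

\begin{proof}[Proof of Propositions~\ref{p1}--\ref{p5}]
Parts (i)--(iii) refer to Lemma~\ref{lem:inherit}.

\emph{A0:} By (i), $\eu\ge0$ for both measures. For variance, also $U\ge0$, so $\tu,\au\ge0$.

\emph{A1:} Put $\kappa(\theta)=m_{P_\theta}$ for variance and $\kappa(\theta)=P_\theta$ for entropy. By (i), $\eu(Q)=0$ exactly when $D(P_\vartheta,\Pbar)=0$ almost surely, that is, when $\kappa(\vartheta)$ is almost surely constant. If $\kappa$ is injective, this says that $Q$ is a Dirac measure. If $\kappa(\theta)=\kappa(\theta')$ with $\theta\ne\theta'$, then $Q=\frac12(\delta_\theta+\delta_{\theta'})$ violates A1.

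\emph{A2 and A3:} Apply (ii), noting that $\eu(\delta_\theta)=0\le\eu(Q_l)$ and $\au(\delta_\theta)=U(P_\theta)$. The loss is always convex in rows 1, 2, and 4. In row 3 it is convex when $P_{\theta_u}$ has a log-concave density.

\emph{A4 and A5:} Passing from $Q$ to $Q^T$ replaces $P_\vartheta$ by $TP_\vartheta$ and $\Pbar$ by $T\Pbar$. By (iii), $\tu$ and $\au$ transform with the constants of row 1 or 3, and $\eu$ with those of row 2 or 4. These constants are nondecreasing in $a$ and equal $(1,0)$ when $a=1$.

\emph{The failures:} For $0\le t<\frac12$, let $P_t$ be uniform on $\{y\in\Ree:t\le|y|\le\frac12\}$. This model is identifiable, and
\[
m_{P_t}=0,\qquad H(P_t)=\log(1-2t).
\]
The means coincide, so variance violates A1. For entropy, $\tu(\delta_t)=\au(\delta_t)=H(P_t)$ decreases strictly from $0$ to $-\infty$, so A0 fails for $\tu$ and $\au$.

If $F$ is convex, then $\frac12(F(y)+F(-y))$ is convex and even, hence nondecreasing for $y\ge0$. Its average over $[t,\frac12]$, which is $\int F\,dP_t$, is therefore nondecreasing in $t$. Thus $P_s\cx P_t$ for $s<t$, although $H(P_s)>H(P_t)$, and entropy violates A3.

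For $d>1$, append $d-1$ independent coordinates that are uniform on $[0,1]$. The means still coincide and the entropies are unchanged. The convex order follows by conditioning on the new coordinates.
\end{proof}

\subsection{Truncation of the test functions}\label{app:test}
The convex orders are defined by real-valued functions, whereas $F=L(\cdot,R)$ may be undefined or infinite at some points in rows 2--4. The same point arises for the test functions in the original proof. We give real-valued convex $F_n$ such that $\int F_n\,d\nu\to\int F\,d\nu$ for $\nu=\nu_l$ and $\nu=\nu_u$. The middle inequality of \eqref{eq:chain} then follows in the limit.

\emph{Row 2.} Take $F_n(P)=\bigl\|\int_{\|y\|\le n}y\,P(dy)-m_R\bigr\|^2$. Dominated convergence applies with the bound $2\bE_P\|Y\|^2+2\|m_R\|^2$, since both mixtures have finite second moments.

\emph{Row 3.} The convex function $-\log r$ agrees with the supremum of its affine minorants outside the boundary of the convex set $\{r>0\}$ \citep[Theorems 7.4 and 12.1]{rock}. This boundary is Lebesgue-null, so it is null for $\nu_l$ and $\nu_u$. As $\Ree^d$ is second countable, a sequence of these minorants has the same supremum. Let $F_n$ be the maximum of the first $n$. Monotone convergence applies, since the affine function $F_1$ is integrable.

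\emph{Row 4.} Obtain $F_n$ by restricting the supremum in \eqref{eq:kl} to $|s|\le n$. For an arbitrary $P$, read $p$ as the density of its absolutely continuous part; this is affine in $P$ and can be chosen jointly measurable in $(P,y)$. Then $F_n$ is convex, $0\le F_n\le n+1$, and $F_n(P_\theta)\uparrow\KL(P_\theta\|R)$. Monotone convergence applies.

\end{document}
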